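# A Cube-Root Barrier for Non-Consecutive Lag Selection in Gaussian VECM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the selection of non-consecutive lags can be pushed in a Gaussian vector error correction model of fixed dimension. We consider models with a uniformly stable stationary part, uniformly summable coefficients and maximal lag $P=o(T)$. At most $s$ lags are active, with $s$ no larger than $P$ and summability allow, and non-zero short-run coefficients have modulus at least $b$, where $Tb^2/\log T\to\infty$. Without cointegration, the zero pattern can then always be recovered. With any positive cointegration rank, it can be recovered uniformly if and only if $Tb^2/s\to\infty$. If $P\ge T^{1/3}$ and no further sparsity is imposed, the condition becomes $T^{1/3}b\to\infty$. For $sb\to0$ we also find the sharp constant in the limiting error exponent, which a backward thresholding rule attains. An example shows that the adaptive Lasso of Chen and Schienle, with a common penalty level, misses the limit by a power of $T$.

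*JEL classification:* C32, C52
*Keywords:* cointegration, VECM, lag selection, minimax lower bound, Lasso

## 1 Introduction

Specifying a vector error correction model (VECM) requires a choice of the cointegration rank and of the short-run terms. Chen and Schienle (2019) separate the two choices and treat each with an elementwise adaptive Lasso. Their lag criterion does not use the rank, and it can retain distant lags while dropping nearer ones. Their Theorem 3.3 states that it recovers the zero pattern of a fixed model with a fixed maximal lag. This leaves open how many lags can be selected and how small their coefficients may be. Experience with sparse regression suggests that coefficients slightly above $\sqrt{\log T/T}$ should suffice.

We show that this is correct without cointegration and false with it. For Gaussian models under Assumptions 2.1 and 2.2 below, a single cointegrating relation makes the condition $Tb^2/s\to\infty$ necessary and sufficient. Here $s$ bounds the number of active lags and $b$ is the smallest admissible non-zero coefficient. With summable coefficients, only $o(T^{1/3})$ lags can therefore be selected uniformly, against almost $T^{1/2}$ at rank zero. The obstruction remains when all long-run parameters are known. When they are unknown and $sb\to0$, a small limiting error probability $\varepsilon$ requires

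$$T\approx\frac{8\tau^2s}{b^2}\log\frac1\varepsilon,\qquad \tau^2=\max_i\Sigma(i,i)\cdot\max_j(\Pi'\Sigma^{-1}\Pi)(j,j),$$

where $\Pi$ is the long-run matrix and $\Sigma$ the error covariance. We construct a procedure that attains this constant for every $P=o(T)$. It needs $P$ and $b$, but neither $s$ nor the rank.

Shrinkage selection with a fixed maximal lag is also studied by Liao and Phillips (2015) and Kock (2016), and Liang and Schienle (2019) let the dimension grow. The closest positive result is that of Smeekes and Wijler (2021) for a single error correction equation of growing size. Their sufficient conditions include one of the form $Tb^2/s\to\infty$, together with a lower bound on the eigenvalues of the Gram matrix of the active stationary regressors. That bound fails when a cointegrating combination is active over a long run of lags, which is the case that determines our results. Huang, Ing and Tsay (2025) select lags of unit root autoregressions with maximal lag $o(T^{1/2})$, but their target is the zero pattern in levels. Wainwright (2009) gives information-theoretic limits for support recovery in regression.

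The collinearity of over-differenced lags is itself known. Paparoditis and Politis (2018) show that it slows least squares in long Dickey–Fuller regressions. The order $T^{1/3}$ is also familiar, as a sufficient bound on the lag length in Berk (1974) and Saikkonen (1992). To our knowledge, it has not been shown to limit all selection methods, and no matching minimax bounds for the lag pattern of a VECM are available.

Section 2 introduces the model and the procedure. Section 3 states the lower and upper bounds. Section 4 treats known long-run parameters and the adaptive Lasso. The proofs are in the Appendix. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, $e_i$ for unit vectors, $L$ for the lag operator and $Q(x)=\mathbb P(\mathcal N(0,1)>x)$. For a matrix power series $f(z)=\sum_kf_kz^k$, let $\|f\|_1=\sum_k\|f_k\|$ and $\|f\|_2^2=\sum_k\|f_k\|^2$. Constants $C$ depend only on the dimension, on the bound $K$ below and on the base model where there is one.

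## 2 Model and Estimation

We observe $Y_1,\dots,Y_T\in\mathbb R^m$, with $m$ fixed, from

$$\Delta Y_t=\Pi Y_{t-1}+\sum_{k=1}^PB_k\Delta Y_{t-k}+u_t,\qquad u_t\overset{iid}{\sim}\mathcal N(0,\Sigma),\tag{1}$$

where $Y_t=0$ for $t\le0$. The parameter is $\theta=(\Pi,B,\Sigma)$ with $B(z)=\sum_kB_kz^k$, and $r$ is the rank of $\Pi$. The aim is to recover the sets $\mathcal S_{ij}=\{k:B_k(i,j)\ne0\}$. We call their collection $\mathcal S$ the pattern.

### 2.1 Special case

A simple case explains the results. Let $\Sigma=I$, $B=0$ and $\Pi=-vv'$ for a unit vector $v$, so that $Z_t=v'Y_t$ is white noise. Adding $b\varphi_ke_1v'$ to each $B_k$ changes the conditional mean of the first equation by

$$b\sum_k\varphi_k\Delta Z_{t-k}=b\sum_k(\varphi_k-\varphi_{k-1})Z_{t-k}.\tag{2}$$

If $\varphi$ is a tent of height one spread over $s$ lags, the variance of (2) is about $4b^2/s$. With $\Pi=0$ it would be about $b^2s/3$. Under cointegration, a coefficient can thus be moved from zero to order $b$ almost invisibly. The small entries of the tent are admissible only where they modify coefficients that are already non-zero. This is why its width is limited by $s$ and not by $P$.

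The same identity suggests a remedy. The differences $B_k-B_{k-1}$ are coefficients of well-conditioned regressors, so they can be estimated accurately. Summing them accumulates noise, but the sum can be restarted whenever a zero is recognized.

### 2.2 General case

Let $M$ be the orthogonal projector on the row space of $\Pi$, and let $N=I-M$. Put $q=P+1$ and

$$A(z)=(1-z)(I-B(z))-\Pi z=I-\sum_{k=1}^qA_kz^k,\qquad \Phi(z)=(I-B(z))(I-Mz)-\Pi z .$$

Then $A(z)=\Phi(z)(I-Nz)$, and $A_k=B_k-B_{k-1}$ for $k\ge2$, with $B_q=0$. The process $V_t=Y_t-NY_{t-1}$ satisfies $\Phi(L)V_t=u_t$. We write $\Psi=\Phi^{-1}$ and fix $K>\sqrt m$.

**Assumption 2.1.** *The parameter lies in the class $\Theta_T$ defined by two conditions.*

1. *$\det\Phi(z)\ne0$ for $|z|\le1$, and each of $\|\Pi\|,\|B\|_1,\|\Psi\|_1,\|\Sigma\|,\|\Sigma^{-1}\|$ is at most $K$.*
2. *At most $s$ of the matrices $B_k$ are non-zero, and each of their non-zero entries has modulus at least $b$.*

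Since $\det A(z)=(1-z)^{m-r}\det\Phi(z)$, part 1 is a uniform version of the usual $I(1)$ condition. We denote the subclass of rank $r$ by $\Theta_T(r)$.

**Assumption 2.2.** *As $T\to\infty$, we have $P=o(T)$, $1\le s\le\min(P,K/b)$ and $Tb^2/\log T\to\infty$.*

The upper bound on $s$ costs nothing, because every active lag contributes at least $b$ to $\|B\|_1$. Set

$$\lambda=\sqrt{\log T/T},\qquad \mu=\min\{\sqrt{\lambda b},\ T^{-1/2}\log T\}.$$

Assumption 2.2 gives $\lambda=o(\mu)$, $\mu=o(b)$ and $s\mu\to0$. For a power series $f$, define

$$[f]=\sum_{k=1}^qf_kz^k,\qquad \|f\|_*=\sup_{1\le|\mathcal I|\le\sqrt T}|\mathcal I|^{-1/2}\Big\|\sum_{k\in\mathcal I}f_k\Big\|,$$

where $\mathcal I$ ranges over intervals of integers. The procedure has four steps.

*Step 1.* Let $\hat N$ project on the eigenvectors of $T^{-1}\sum_tY_tY_t'$ with eigenvalues above $\sqrt T$. Put $\hat V_t=Y_t-\hat NY_{t-1}$.

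*Step 2.* For matrix polynomials $G,H$, define

$$c(G,H)=\sum_{h=1}^q\frac{z^h}{T-h}\sum_{t=1}^T\big(G(L)\hat V_t\big)\big(H(L)\hat V_{t-h}\big)' .$$

Let $\mathcal D(H)$ solve the convex program

$$\min\|G\|_1\quad\text{subject to}\quad G_0=I,\quad\deg G\le q,\quad\|c(G,H)\|_*\le\mu .\tag{3}$$

Compute $\bar\Phi=\mathcal D(I)$ and then $\check\Phi=\mathcal D(\bar\Phi)$.

*Step 3.* Let $\hat\Sigma$ be the sample second moment matrix of $\bar\Phi(L)\hat V_t$. Define $\hat\Phi$ and $\hat A_k$ by

$$\hat\Phi=\check\Phi-\big[c(\check\Phi,\bar\Phi)\hat\Sigma^{-1}\bar\Phi\big],\qquad I-\sum_k\hat A_kz^k=\hat\Phi(z)(I-\hat Nz).$$

*Step 4.* Let $\mathcal H$ set to zero all entries of modulus at most $b/2$. Starting from $\hat B_q=0$, compute

$$\hat B_k=\mathcal H\big(\hat B_{k+1}-\hat A_{k+1}\big),\qquad k=P,\dots,1,\tag{4}$$

and let $\hat{\mathcal S}$ be the pattern of $\hat B$. If a step is undefined, the output is arbitrary.

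The building blocks come from elsewhere. Step 1 uses principal components as in Stock and Watson (1988). Program (3) is a Dantzig selector (Candès and Tao, 2007) with multiresolution constraints (Davies and Kovac, 2001). Step 3 is a one-step correction in the spirit of Zhang and Zhang (2014), in the form of the Newton step of Wilson (1969). Recursion (4) adapts decision feedback from communication theory (Belfiore and Park, 1979).

Below, "with high probability" means with probability tending to one uniformly over $\Theta_T$. Let $\eta_h=(T-h)^{-1}\sum_{t=h+1}^Tu_tu_{t-h}'$ and $\xi_h=\hat A_h-A_h$.

**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, the following holds with high probability. First, $\max_{h\le q}\|\xi_h\|\le C\mu$. Second, for all $1\le k<l\le q$ with $l-k\le\sqrt T$,*

$$\Big\|\sum_{h=k+1}^l\xi_h+\sum_{h=k}^{l-1}\eta_h\Sigma^{-1}\Pi\Big\|\le C\lambda+C\sqrt{l-k}\,\big(s\mu^2+T^{-2/3}\big).\tag{5}$$

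*Third, if $r=0$, then $\|\sum_{h=k+1}^l\xi_h\|\le C\mu$ for all $1\le k<l\le q$.*

The accumulated error is thus approximately a random walk in the lag index. Its steps in entry $(i,j)$ have variance about $\tau_{ij}^2/T$, where

$$\tau_{ij}^2=\Sigma(i,i)\,(\Pi'\Sigma^{-1}\Pi)(j,j),\qquad\tau=\max_{i,j}\tau_{ij}.$$

Note that $\tau>0$ exactly when $r\ge1$.

## 3 Technical Results

We first bound the error of an arbitrary selector and then show that (4) attains the bound.

### 3.1 Lower Bound for all Selection Procedures

A *base model* is a fixed $\theta^\circ=(\Pi^\circ,B^\circ,\Sigma^\circ)$ of finite lag order $p$ and rank $r\ge1$ that satisfies part 1 of Assumption 2.1 with strict inequalities. Base models of every rank $1\le r\le m$ exist, for example $(-M,0,I)$ with $M$ an orthogonal projector.

**Theorem 3.1.** *For every base model there is $c_0>0$ with the following property. Fix $(i,j)$ with $\tau_{ij}=\tau_{ij}(\theta^\circ)>0$ and an integer $J\ge2$. Suppose that Assumption 2.2 holds, $Jsb\le c_0$ and $b\sqrt{T/s}\to a\in[0,\infty)$. Then for large $T$ there are $\theta_1,\dots,\theta_J\in\Theta_T(r)$ such that every selector $\tilde{\mathcal S}$ satisfies*

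$$\liminf_{T\to\infty}\max_{l\le J}\mathbb P_{\theta_l}(\tilde{\mathcal S}_{ij}\ne\mathcal S_{ij})\ge2\Big(1-\frac1J\Big)Q\Big(\frac a{2\tau_{ij}}\Big).$$

*These models have the error covariance and cointegration space of $\theta^\circ$, and their long-run matrices are $\Pi^\circ+O(b)$.*

The difficulty is therefore present near every base model, and it does not come from weak error correction. If $sb\to0$ and $Tb^2=o(s)$, we may take $J$ arbitrarily large, so the worst-case error of every selector tends to one.

### 3.2 Model Selection Consistency for Backward Thresholding

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, the procedure of Section 2.2 has the following properties.*

1. *With high probability it finds the largest active lag. If $r=0$, it finds the whole pattern with high probability.*
2. *For all ranks together, $\sup_{\theta\in\Theta_T}\mathbb P_\theta(\hat{\mathcal S}\ne\mathcal S)\le C\{s/(Tb^2)\}^2+o(1)$.*
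3. *Let $\theta_T\in\Theta_T$, $\tau_{ij}(\theta_T)\to\tau_{ij}$ and $b\sqrt{T/s}\to a\in(0,\infty)$, with $a\ge2\sqrt2\,\tau_{ij}$. Then*
$$\limsup_{T\to\infty}\mathbb P_{\theta_T}(\hat{\mathcal S}_{ij}\ne\mathcal S_{ij})\le4Q\Big(\frac a{2\tau_{ij}}\Big),$$
*where the right side is zero if $\tau_{ij}=0$.*

By part 1, the lag order can be found without any extra condition under cointegration. The difficulty lies in the zeros below it. To summarize both theorems, let $\mathcal R(\Theta)=\inf_{\tilde{\mathcal S}}\sup_{\theta\in\Theta}\mathbb P_\theta(\tilde{\mathcal S}\ne\mathcal S)$.

**Corollary 3.1.** *Under Assumption 2.2, $\mathcal R(\Theta_T(0))\to0$. For $1\le r\le m$,*

$$\mathcal R(\Theta_T(r))\to0\quad\Longleftrightarrow\quad Tb^2/s\to\infty,$$

*and this forces $s=o(T^{1/3})$. If $P\ge T^{1/3}$ and $s=\min(P,\lfloor K/b\rfloor)$, the condition is equivalent to $T^{1/3}b\to\infty$.*

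**Corollary 3.2.** *Fix a base model, and let $\Theta_T^\circ$ consist of all $\theta\in\Theta_T(r)$ with $\|\Pi-\Pi^\circ\|+\|\Sigma-\Sigma^\circ\|\le\sqrt b$. Suppose that Assumption 2.2 holds, $sb\to0$ and $b\sqrt{T/s}\to a\in[2\sqrt2\,\tau,\infty)$. With $\tau$ and $\tau_{ij}$ evaluated at $\theta^\circ$,*

$$2Q\Big(\frac a{2\tau}\Big)\le\liminf_{T\to\infty}\mathcal R(\Theta_T^\circ)\le\limsup_{T\to\infty}\mathcal R(\Theta_T^\circ)\le4\sum_{i,j}Q\Big(\frac a{2\tau_{ij}}\Big).$$

Both bounds equal $\exp\{-(1+o(1))a^2/(8\tau^2)\}$ as $a\to\infty$. This gives the sample size formula of the Introduction, with $T\to\infty$ taken before $\varepsilon\to0$. The constant does not depend on the short-run coefficients of the base model. If a single entry attains $\tau$, the ratio of the bounds tends to two. We do not close this remaining factor.

## 4 Extensions

### 4.1 Known Long-Run Parameters

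One might hope to avoid the barrier by estimating $\Pi$ better, or by selecting whole lag matrices instead of entries. Neither changes the rate.

**Proposition 4.1.** *For every base model there are $c_0,C>0$ with the following property. For all $T$, all $2p+1\le s\le P$ and all $b\le c_0/s$, there are two models in $\Theta_T(r)$ with $\Pi=\Pi^\circ$ and $\Sigma=\Sigma^\circ$ such that every estimator of $\{k:B_k\ne0\}$ errs under one of them with probability at least $\frac14\exp(-CTb^2/s)$.*

### 4.2 Lag Selection by the Adaptive Lasso

With a common penalty level $\ell_T$, as in their simulations, criterion (12) of Chen and Schienle (2019) amounts to minimizing

$$\sum_t\Big\|\Sigma^{-1/2}\Big(\Delta Y_t-\Pi Y_{t-1}-\sum_kB_k\Delta Y_{t-k}\Big)\Big\|^2+\ell_T\sum_{k,i,j}\frac{|B_k(i,j)|}{|\tilde B_k(i,j)|^\gamma}\tag{6}$$

over $(\Pi,B)$. The pre-estimate $\tilde B$ is a ridge estimate with $\Pi$ unpenalized. Their Theorem 2.1 takes the ridge parameter $\nu_T=o(\sqrt T)$, and $\nu_T=0$ gives least squares.

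**Proposition 4.2.** *Let $m=2$, $\Sigma=I$, $\Pi=-e_1e_1'$ and $B(z)=b(z+z^2)e_1e_1'$. Suppose that $P\le T^{1/4}$, $Tb^2/\log T\to\infty$ and $Tb^2/P\to0$. Fix $\gamma>0$ and let $0\le\nu_T=o(\sqrt T)$. For every $\ell_T\ge0$, even a data-dependent one, the probability that (6) selects the true pattern tends to zero.*

Here $s=2$, so (4) succeeds with probability tending to one. With $P=\lfloor T^{1/4}\rfloor$, the two methods differ in this way throughout $\sqrt{\log T/T}\ll b\ll T^{-3/8}$. Accumulated noise makes neighbouring weights almost equal, and the design then violates the irrepresentable condition of Zhao and Yu (2006). This does not conflict with consistency at a fixed model.

## A Proofs

All time series are zero for $t\le0$, so $V=\Psi(L)u$ holds exactly. We write $\langle x,y\rangle=T^{-1}\sum_{t=1}^Tx_ty_t'$. Assumption 2.1 gives $\|\Phi\|_1\le C$. Except in Proposition 4.1, $T$ is taken large.

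We use three standard facts about $X=\omega'\Omega\omega-\operatorname{tr}\Omega$, where $\omega$ is a standard Gaussian vector.

- **(Q1)** $|X|\le C(\|\Omega\|\sqrt x+\|\Omega\|_{op}x)$ with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013).
- **(Q2)** $\mathbb EX^4\le15(\mathbb EX^2)^2$.
- **(Q3)** If $\mathbb EX^2\to\sigma^2$ and $\|\Omega\|_{op}\to0$, then $X\to_d\mathcal N(0,\sigma^2)$.

The last two follow by diagonalizing the symmetric part of $\Omega$. We also use

$$\sup_k\|f_k\|\le\|f\|_*\le\|f\|_1,\qquad\max(\|fg\|_*,\|gf\|_*)\le\|f\|_*\|g\|_1 .$$

The norm $\|\cdot\|_*$ does not increase under shifts or restriction to an interval. By summation by parts, it also does not increase under non-increasing weights in $[0,1]$.

For $k,j\ge0$, let $\eta^{kj}$ be the polynomial with coefficients

$$\eta_h^{kj}=\frac1{T-h}\sum_{t=1}^T\big(u_{t-k}u_{t-h-j}'-\mathbb Eu_{t-k}u_{t-h-j}'\big),\qquad1\le h\le q,$$

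and write $\eta=\eta^{00}$.

**Lemma A.1.** *Under Assumptions 2.1 and 2.2, with high probability and for all $k,j\ge0$:*

1. *$\|\eta^{kj}\|_*\le C\lambda$ and $\|\langle u,u\rangle-\Sigma\|\le C\lambda$;*
2. *$\|\langle L^kY,L^jV\rangle\|\le C\log T$;*
3. *$\hat N$ has rank $m-r$, and $\|\hat N-N\|\le C(\log T)^2/T$;*
4. *$\|\langle L^k\hat V,L^j\hat V\rangle-\langle L^kV,L^jV\rangle\|\le C(\log T)^5/T$.*

*Proof.* Only $k,j<T$ matter. An entry of $\sum_{h\in\mathcal I}\eta_h^{kj}$ is a centred quadratic form whose matrix has $|\mathcal I|$ block diagonals with entries $O(1/T)$. Hence $\|\Omega\|\le C\sqrt{|\mathcal I|/T}$ and $\|\Omega\|_{op}\le C|\mathcal I|/T$. Part 1 follows from (Q1) with $x=5\log T$ and a union bound. The same argument covers $\langle u,u\rangle$.

Let $W_t=\sum_{l\le t}V_l$, so that $Y=MV+NW$. The moving average coefficients of $Y$ are bounded and those of $V$ are summable. Each entry in part 2 is therefore a quadratic form in $mT$ variables with matrix entries $O(1/T)$. Its trace and Frobenius norm are bounded, and (Q1) gives part 2.

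For part 3, differentiating $\Psi=\Phi^{-1}$ gives $\sum_kk\|\Psi_k\|\le q\|\Psi\|_1^2\|\Phi\|_1\le Cq$. With $U_t=\sum_{l\le t}u_l$, it follows that

$$\mathbb E\|W_t-\Psi(1)U_t\|^2\le C\sum_j\Big\|\sum_{k>j}\Psi_k\Big\|^2\le Cq=o(T).$$

By Donsker's theorem, the smallest eigenvalue of $T^{-1}\langle U,U\rangle$ is bounded away from zero in probability. Also $\|\Psi(1)^{-1}\|\le C$. With high probability, $\hat\Gamma=\langle Y,Y\rangle$ thus satisfies $x'\hat\Gamma x\ge T/\log T$ for all unit vectors $x$ in the range of $N$. On the other hand, $\|\hat\Gamma M\|=\|\langle Y,V\rangle M\|\le C\log T$.

By the Courant–Fischer theorem, $\hat\Gamma$ has $m-r$ eigenvalues of at least $T/\log T$, and the others are at most $C\log T$. So $\hat N$ has rank $m-r$, and

$$\|\hat N-N\|=\sqrt2\,\|\hat NM\|\le\sqrt2\,\frac{\log T}T\|\hat\Gamma M\|.$$

Part 4 follows from $\hat V-V=(N-\hat N)LY$, parts 2 and 3, and the bound $\operatorname{tr}\hat\Gamma\le T\log T$, which holds with high probability by Markov's inequality. □

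### Proof of Lemma 2.1

We work on the event of Lemma A.1. For polynomials $G,H$, put $g=G\Psi$ and $f=H\Psi$. Then

$$c(G,H)_h=\sum_{j\ge0}\frac{(T-h-j)_+}{T-h}\,g_{h+j}\Sigma f_j'+\sum_{k,j\ge0}g_k\eta_h^{kj}f_j'+R_h,\tag{7}$$

where $R$ comes from replacing $\hat V$ by $V$. Part 4 of Lemma A.1 gives $\|R\|_*\le CT^{-2/3}\|G\|_1\|H\|_1$. The last two terms of (7) together have $\|\cdot\|_*$-norm at most $C\lambda\|G\|_1\|H\|_1$.

*1. Feasibility.* For $G=\Phi$ we have $g=I$, so the first term of (7) vanishes. Since $\lambda=o(\mu)$, the true $\Phi$ is feasible in (3) whenever $\|H\|_1\le C$. This applies to $H=I$, and then to $H=\bar\Phi$ because $\|\bar\Phi\|_1\le\|\Phi\|_1$.

In either case let $\delta=\mathcal D(H)-\Phi$. Then $\|c(\delta,H)\|_*\le2\mu$ and $\|\Phi+\delta\|_1\le\|\Phi\|_1$. At most $2s+1$ coefficients of $[\Phi]$ are non-zero, so

$$\|\delta\|_1\le2\sum_{k\ge1:\,\Phi_k\ne0}\|\delta_k\|\le C\min\big(\sqrt s\,\|\delta\|_2,\ s\|\delta\|_*\big).\tag{8}$$

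With $g=\delta\Psi$ we also have $\delta=[[g]\Phi]$. Hence $\|\delta\|_2\le C\|[g]\|_2$ and $\|\delta\|_*\le C\|[g]\|_*$.

*2. The first program.* Take $\delta=\bar\Phi-\Phi$ and apply (7) to $c(\delta,I)$, for which $f=\Psi$. Multiply on the right by $(1-h/T)\delta_h'$, sum over $h$ and take traces. This gives

$$\sum_k(1-k/T)_+\operatorname{tr}(g_k\Sigma g_k')\le2\mu\|\delta\|_1+C\lambda\|\delta\|_1^2 .$$

The left side is at least $\|[g]\|_2^2/C$, and hence at least $\|\delta\|_1^2/(Cs)$. Since $s\lambda\to0$, we obtain $\|\bar\Phi-\Phi\|_1\le Cs\mu$.

From now on let $f=\bar\Phi\Psi$, so that $f_0=I$ and $\|f-I\|_1\le Cs\mu$. The Cauchy–Schwarz inequality and Lemma A.1 give $\|\hat\Sigma-\Sigma\|\le Cs\mu$.

*3. The second program.* Take $\delta=\check\Phi-\Phi$ and $g=\delta\Psi$. The weights in (7) lie in $[0,1]$, are non-increasing in $h$ and equal one for $j=0$. Using (8),

$$\|c(\delta,\bar\Phi)-[g]\Sigma\|_*\le C\|f-I\|_1\|g\|_*+C\lambda\|\delta\|_1\le Cs\mu\|\delta\|_* .$$

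Thus $\|\delta\|_*\le C\mu+Cs\mu\|\delta\|_*$, which yields $\|\delta\|_*\le C\mu$. Put $\rho=s\mu^2+T^{-2/3}$. By (7), $\|c(\Phi,\bar\Phi)-\eta\|_*\le C\rho$. Adding the two bounds gives

$$\|c(\check\Phi,\bar\Phi)-[g]\Sigma-\eta\|_*\le C\rho .$$

*4. The correction.* We have $\|c(\check\Phi,\bar\Phi)\|_*\le\mu$ and $\|\hat\Sigma^{-1}\bar\Phi-\Sigma^{-1}\Phi\|_1\le Cs\mu$. Since $[[g]\Phi]=\delta$, it follows that

$$\|\hat\Phi-\Phi+[\eta\Sigma^{-1}\Phi]\|_*\le C\rho .$$

In particular $\|\hat\Phi-\Phi\|_*\le C\mu$ and $\|\hat\Phi\|_*\le C$. Multiply by $I-Nz$ and use the bound on $\hat N-N$. For $\xi=\sum_{h=1}^q\xi_hz^h$, this gives

$$\|\xi-[\eta\Sigma^{-1}A]\|_*\le C\rho,$$

which proves the first claim.

Now insert $A(z)=(1-z)(I-B(z))-\Pi z$ and sum over $k<h\le l$. The first part telescopes to two coefficients of $\eta\Sigma^{-1}(I-B)$, each of norm at most $C\lambda$. The second part equals $-\sum_{h=k}^{l-1}\eta_h\Sigma^{-1}\Pi$. This proves (5).

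If $r=0$, then $\hat N=N=I$ and $\xi=-[(1-z)(\hat\Phi-\Phi)]$. The whole sum telescopes, which proves the third claim. □

### Proof of Theorem 3.1

The hypotheses imply $s\to\infty$ and $b\sqrt s\to0$. Write $\Sigma=\Sigma^\circ$.

*1. The direction.* Put $n=s-p$ and

$$\kappa(z)=\frac{z+\dots+z^n}n,\qquad E=\tau_{ij}^{-2}\,\Sigma e_ie_j'\Pi^{\circ\prime}\Sigma^{-1}.$$

Then $(E\Pi^\circ)(i,j)=1$ and $\operatorname{tr}(\Sigma^{-1}E\Sigma E')=\tau_{ij}^{-2}$. Define

$$D(z)=\sum_{k=1}^n\Big(1-\frac{k-1}n\Big)z^kE\Pi^\circ+\kappa(z)E\big(I-B^\circ(z)\big).$$

This polynomial has no constant term, degree at most $s$ and bounded coefficients. Direct multiplication gives

$$(1-z)D(z)-E\Pi^\circ z=\kappa(z)EA^\circ(z).\tag{9}$$

Moreover, $D_{p+l}(i,j)\to1$ for $1\le l\le J$. Put $\bar b=b/\min_{1\le l\le J}D_{p+l}(i,j)$, so that $\bar b/b\to1$.

*2. The models.* Choose $C_1$, depending only on $\theta^\circ$, such that all entries of all $\bar bD_k$ have modulus at most $C_1b$. By Rudin (1959), there are signs $\epsilon_k$ with $|\sum_{k=1}^s\epsilon_kz^k|\le5\sqrt s$ for $|z|=1$. Define $F(z)=\sum_{k=1}^sF_kz^k$ by letting every entry of $F_k$ equal $(C_1+1)Jb\epsilon_k$, with the $J$ exceptions

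$$F_{p+l}(i,j)=-l\bar bD_{p+l}(i,j),\qquad 1\le l\le J .$$

For $0\le l\le J$, let

$$\theta_l=\big((I-l\bar bE)\Pi^\circ,\ \ B^\circ+F+l\bar bD,\ \ \Sigma\big).$$

Under $\theta_l$, the exceptional entry at lag $p+l'$ equals $(l-l')\bar bD_{p+l'}(i,j)$. It is zero if $l=l'$ and has modulus at least $b$ otherwise. All other entries at lags $1,\dots,s$ have modulus at least $b$. For zero entries of $B^\circ$ this follows from the choice of $C_1$, and for non-zero ones from $b\to0$. So the sets $\mathcal S_{ij}$ of $\theta_1,\dots,\theta_J$ are distinct.

The row space of the long-run matrix is unchanged, and (9) gives

$$\Phi^{(l)}=\Phi^\circ-F(z)(I-Mz)-l\bar b\,\kappa E\Phi^\circ .$$

Both $\Phi^{(l)}-\Phi^\circ$ and $F+l\bar bD$ have $\|\cdot\|_1$-norm at most $CJsb$. For $c_0$ small enough, a Neumann series shows that $\theta_l\in\Theta_T(r)$. By the choice of signs,

$$\sup_{|z|=1}\|\Phi^{(0)}(z)-\Phi^\circ(z)\|\le C(Jb\sqrt s+J^2b)\to0.\tag{10}$$

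*3. Likelihood ratios.* Work under $\theta_0$, with innovations $u_t$. The residuals of model $l$ are $u_t-lw_t$, where $w=g(L)u$ and $g=\bar b\kappa E\Phi^\circ(\Phi^{(0)})^{-1}$. Since $g_0=0$, the sequence $w_t$ is predictable. The likelihood ratio of $\theta_l$ to $\theta_0$ is

$$\Lambda_l=\exp\big(lX_T-\tfrac12l^2H_T\big),\qquad X_T=\sum_tw_t'\Sigma^{-1}u_t,\qquad H_T=\sum_tw_t'\Sigma^{-1}w_t .$$

By (10) and Parseval's identity, $\|g-\bar b\kappa E\|_2=o(b/\sqrt n)$. Since $n=o(T)$,

$$\mathbb EH_T=\sum_k(T-k)_+\operatorname{tr}(\Sigma^{-1}g_k\Sigma g_k')\to d^2,\qquad d=a/\tau_{ij}.$$

The non-negative quadratic form $H_T$ has operator norm at most $C\sup_{|z|=1}\|g(z)\|^2\le Cb^2$. Hence $\operatorname{Var}H_T\le Cb^2\,\mathbb EH_T\to0$.

The martingale $X_T$ has conditionally Gaussian increments with total conditional variance $H_T$. It can therefore be represented as a Brownian motion evaluated at time $H_T$. Since $H_T\to_pd^2$, we get $X_T\to_d\mathcal N(0,d^2)$.

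Thus $(\Lambda_l)_{l\le J}$ converges in law to the likelihood ratios of $\mathcal N(ld,1)$ against $\mathcal N(0,1)$. The $\Lambda_l$ and their limits are non-negative with mean one, so they are uniformly integrable. Averaged over $l=1,\dots,J$, the success probability of any selector is at most $J^{-1}\mathbb E\max_{1\le l\le J}\Lambda_l$. This converges to the corresponding value for the normal family. There the nearest-mean rule is optimal, with success probability $1-2(1-1/J)Q(d/2)$. □

### Proof of Theorem 3.2

Fix $(i,j)$ and work on the events of Lemmas 2.1 and A.1. For $k\le P$, let $l(k)$ be the smallest $l>k$ with $B_l(i,j)=0$. Then $l(k)-k\le s+1\le\sqrt T$. If all decisions for this entry at lags above $k$ are correct, the value thresholded at lag $k$ is

$$B_k(i,j)-\sum_{h=k+1}^{l(k)}\xi_h(i,j).\tag{11}$$

The decision at lag $k$ is then correct whenever the sum has modulus below $b/2$.

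*Part 1.* At and above the largest active lag, the sum in (11) has one term, which is at most $C\mu=o(b)$. If $r=0$, every sum in (11) is at most $C\mu$.

*Part 2.* The bound is trivial when $Tb^2<s$. For this part and the next, we may thus assume that $Tb^2/s$ is bounded away from zero. Together with $sb\le K$, this gives $s=O(T^{1/3})$ and $\sqrt s/b=O(\sqrt T)$. For $l-k\le s+1$, the right side of (5) is then

$$C\lambda+O\big(bT^{-1/6}(\log T)^2\big)=o(b).$$

Put $x_h=(\eta_h\Sigma^{-1}\Pi)(i,j)$, so that $\max_h|x_h|\le C\lambda=o(b)$. Split $\mathcal S_{ij}$ into maximal runs $\mathcal I$ of consecutive lags. The runs are non-random and have total length at most $s$. By (5) and (11), an error implies that some run satisfies

$$x^*_{\mathcal I}:=\max_{k\in\mathcal I}\Big|\sum_{h\in\mathcal I,\,h\ge k}x_h\Big|\ge\big(\tfrac12-o(1)\big)b,\tag{12}$$

where the $o(1)$ is deterministic.

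We bound the unconditional probability of (12). The $x_h$ are centred and uncorrelated, with variances $\tau_{ij}^2(\theta)/(T-h)$. By (Q2), a sum of $n$ consecutive terms has fourth moment at most $Cn^2/T^2$. Theorem 10.2 of Billingsley (1999) turns such a bound, valid for all blocks, into the maximal inequality

$$\mathbb P(x_{\mathcal I}^*\ge y)\le C|\mathcal I|^2/(T^2y^4).\tag{13}$$

Take $y=b/4$ and use $\sum_{\mathcal I}|\mathcal I|^2\le s^2$. Summing over $(i,j)$ proves part 2.

*Part 3.* Fix $\varepsilon>0$. By (13), runs of length at most $\varepsilon s$ contribute at most $C\varepsilon/a^4+o(1)$. There are at most $1/\varepsilon$ longer runs. Passing to a subsequence, we may assume that their number is constant and that $|\mathcal I|/s\to t_{\mathcal I}>0$, with $\sum t_{\mathcal I}\le1$.

For a long run, consider the partial sums of $x_h$ from its upper end, multiplied by $\sqrt{T/|\mathcal I|}$ and indexed by $[0,1]$. Fixed linear combinations of these sums are centred quadratic forms with operator norm $O(\sqrt{s/T})$. By (Q3) and $P=o(T)$, the finite-dimensional distributions converge to those of $\tau_{ij}$ times a standard Brownian motion. Inequality (13), applied to subintervals, gives tightness.

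By the reflection principle, the limiting probability of (12) is at most

$$4Q\Big(\frac a{2\tau_{ij}\sqrt{t_{\mathcal I}}}\Big)\le4t_{\mathcal I}\,Q\Big(\frac a{2\tau_{ij}}\Big).$$

The inequality holds because $y^2Q(y)$ decreases for $y\ge\sqrt2$. If $\tau_{ij}=0$, the limiting probability is zero. Sum over the long runs and let $\varepsilon\to0$. □

### Proof of Corollaries 3.1 and 3.2

The positive statements in Corollary 3.1 follow from parts 1 and 2 of Theorem 3.2. For the converse, suppose that $Tb^2/s$ is bounded along a subsequence. Then $s\to\infty$ and $b\to0$ along it. Put $s'=\min(s,\lfloor c_0/(2b)\rfloor)$. Since $sb\le K$, the ratio $s'/s$ is bounded away from zero, so $Tb^2/s'$ converges along a further subsequence. Theorem 3.1, with $s'$ and $J=2$, bounds the risk away from zero there.

Next, $s^3/T\le K^2s/(Tb^2)$, which gives $s=o(T^{1/3})$. For $s=\min(P,\lfloor K/b\rfloor)$, the quantity $Tb^2/s$ has the order of $\max(Tb^2/P,Tb^3)$. When $P\ge T^{1/3}$, this diverges exactly when $T^{1/3}b$ does.

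In Corollary 3.2, the models of Theorem 3.1 eventually lie in $\Theta_T^\circ$ for each fixed $J$. Choose an entry attaining $\tau$ and let $J\to\infty$ to obtain the lower bound. For the upper bound, apply part 3 of Theorem 3.2 to an arbitrary sequence in $\Theta_T^\circ$ and sum over the entries. □

### Proof of Proposition 4.1

Let $v'$ be a non-zero row of $\Pi^\circ$, rescaled so that its smallest non-zero entry has modulus one. Put $n=\lfloor(s-p+1)/2\rfloor\ge s/4$, $k^*=p+n$ and $\varphi_k=(1-|k-k^*|/n)_+$. For $l=0,1$, define

$$B_k^{(l)}=B_k^\circ+b\big(\mathbf 1\{p<k\le s,\ k\ne k^*\}+l\varphi_k\big)e_1v' .$$

For small $c_0$, all non-zero entries have modulus at least $b$, and a Neumann series shows that both models belong to $\Theta_T(r)$. Lag $k^*$ is active only for $l=1$.

Since $v'Y=v'V$, summation by parts shows that the conditional means differ by $be_1\sum_k(\varphi_k-\varphi_{k-1})v'V_{t-k}$. Its second moment is at most $Cb^2\sum_k(\varphi_k-\varphi_{k-1})^2=2Cb^2/n$. The Kullback–Leibler divergence $\mathrm{KL}$ between the models is thus at most $CTb^2/s$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). □

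### Proof of Proposition 4.2

The equations decouple, and we consider the first. Write $Z_t=Y_{1,t}$, so that $Z_t=bZ_{t-1}-bZ_{t-3}+u_{1,t}$. The series $Y_{2,t}$ is an independent random walk. Note that $P\to\infty$ and $b=o(\sqrt{q/T})$.

*1. The weights.* The regressors span the same space as

$$X_t=(Z_{t-1},\dots,Z_{t-q},\ \Delta Y_{2,t-1},\dots,\Delta Y_{2,t-P},\ Y_{2,t-1}/\hat\sigma)',$$

where $\hat\sigma^2=T^{-1}\sum_tY_{2,t-1}^2$ has exact order $T$ in probability. By (Q1) and part 2 of Lemma A.1, the entries of $\langle X,X\rangle-I$ are uniformly $O_p(b+T^{-1/2}\log T)$. As $P\le T^{1/4}$, its operator norm is $o_p(q^{-1/2})$.

The score $\zeta=T^{-1}\sum_tX_tu_{1,t}$ has norm $O_p(\sqrt{q/T})$. In these coordinates, the least squares error is therefore $\zeta+o_p(T^{-1/2})$ in Euclidean norm.

Let $\mathcal L$ map these coordinates to the first rows of the $B_k$. It obtains $B_k(1,1)$ as minus the sum of coordinates $k+1,\dots,q$, and $\|\mathcal L\|_{op}\le q$. Each such sum of the $\zeta_h$ has variance $O(q/T)$. Hence the least squares estimate of the short-run coefficients has norm $O_p(q/\sqrt T)$. By the ridge normal equations, ridge and least squares differ in the new coordinates by

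$$O_p\big((\nu_T/T)\,\|\mathcal L\|_{op}\,q/\sqrt T\big)=o_p(T^{-1/2}).$$

For each fixed $k$, it follows that

$$\tilde B_k(1,1)=-\sum_{h=1}^q\zeta_h+o_p\big(\sqrt{q/T}\big).$$

By (Q3), $\sqrt{T/q}\sum_{h\le q}\zeta_h\to_d\mathcal N(0,1)$. The weights $w_k=\ell_T/(2T|\tilde B_k(1,1)|^\gamma)$ thus satisfy $w_k=w(1+o_p(1))$, where $w=w_1$ and the $o_p(1)$ does not depend on $\ell_T$.

*2. The optimality conditions.* Work on the event that the pattern is correct. Let $b-x_1$ and $b-x_2$ be the two non-zero estimates, with signs $\sigma_1,\sigma_2$. Let $g_k$ be the sample cross moment of the residual with $\Delta Z_{t-k}$. The Karush–Kuhn–Tucker conditions give $|g_k|\le w_k$ for all $k$, and $g_k=\sigma_kw_k$ for $k=1,2$.

After partialling out $Y_{t-1}$, each fixed leading block of the Gram matrix of the $\Delta Z_{t-k}$ converges to a tridiagonal matrix. Its diagonal is $(1,2,2,\dots)$ and its off-diagonal entries are $-1$. Up to errors $o_p(1)w+O_p(T^{-1/2})$, we obtain

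$$x_1=(2\sigma_1+\sigma_2)w,\qquad x_2=(\sigma_1+\sigma_2)w,\qquad g_3=-(\sigma_1+\sigma_2)w .$$

Since $b\sqrt T\to\infty$, unequal signs have vanishing probability. Signs $(-,+)$ would give $b-x_1>0$. Signs $(+,-)$ require $b-x_1>0$, hence $w\le2b$, and then $b-x_2>0$. With equal signs, $|g_3|\le w_3$ forces $w=O_p(T^{-1/2})$.

Consequently $x_1,x_2=O_p(T^{-1/2})$, and $g_k=\zeta_k-\zeta_{k+1}+o_p(T^{-1/2})$ for fixed $k\ge4$. By (Q3), the variables $\sqrt T(\zeta_k-\zeta_{k+1})$ for $k=4,6,\dots,2n+2$ are asymptotically independent $\mathcal N(0,2)$. For all $y>0$ and $n\ge1$, this gives

$$\limsup_{T}\mathbb P(\text{correct})\le\limsup_{T}\mathbb P(\text{correct},\ \sqrt Tw>y)+\mathbb P\big(|\mathcal N(0,2)|\le y+1\big)^n .$$

Letting $n\to\infty$ and then $y\to\infty$ completes the proof. □
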